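# Riemannian Pursuit Terminates Finitely: Tight Iteration Counts for Every Spectrum and Rank Increment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tan et al. (2014) proved that Riemannian Pursuit (RP) decreases its objective linearly, down to a multiple of the noise level, when a restricted isometry constant $\gamma$ is below $1/2$. We first show that for every $\gamma<1$, RP reaches the noise level itself after $O\big((r/\rho+D)/(1-\gamma)\big)$ rank updates. Here $r$ is the true rank, $\rho$ is the rank increment, and $D\le r$ is an explicit function of the singular values. Noiseless recovery is therefore exact. We then show that, for $\gamma\ge1/2$, this count is optimal up to an absolute constant for every spectrum and every $\rho$, in the worst case over operators and inner solvers. Finally, we analyze an adaptive rule for $\rho$ that needs no inner solver.

## 1. Problem Setting and the Parameter ρ

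Let $\mathbf b=\mathcal A(\widehat{\mathbf X})+\mathbf e$, where $\widehat{\mathbf X}\in\mathbb R^{m\times n}$ has rank $r\ge1$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Let $f(\mathbf X)=\frac12\|\mathcal A(\mathbf X)-\mathbf b\|^2$. The RIP constant $\gamma_k$ is the least number such that
$$(1-\gamma_k)\|\mathbf Z\|_F^2\le\|\mathcal A(\mathbf Z)\|^2\le(1+\gamma_k)\|\mathbf Z\|_F^2\quad\text{whenever }\operatorname{rank}(\mathbf Z)\le k .$$
For a bound $\gamma<1$ on this constant, write $\mu=1-\gamma$, $L=1+\gamma$ and $\kappa=L/\mu$.

Given $\mathbf X$, let $P_U$ and $P_V$ project onto its column and row spaces. The gradient $\mathbf G=\nabla f(\mathbf X)$ splits orthogonally into a normal part and the Riemannian gradient:
$$\mathbf Q=(\mathbf I-P_U)\mathbf G(\mathbf I-P_V),\qquad \mathbf H_1=\mathbf G-\mathbf Q .$$
RP (Tan et al., 2014) starts at $\mathbf X^0=\mathbf 0$ and repeats three steps.

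1. Compute a rank-$\rho$ truncated SVD $\mathbf H_2^t$ of $\mathbf Q^t$, and put $\mathbf H^t=\mathbf H_1^t+\mathbf H_2^t$.
2. Form the warm start $\mathbf Y^t$ by truncating $\mathbf X^t-\tau_t\mathbf H^t$ to rank $\operatorname{rank}(\mathbf X^t)+\rho$, with $\tau_t>0$ such that
$$f(\mathbf Y^t)\le f(\mathbf X^t)-\tfrac{\tau_t}{2}\|\mathbf H^t\|_F^2.\tag{1}$$
3. Call an inner solver, which returns $\mathbf X^{t+1}$ with $f(\mathbf X^{t+1})\le f(\mathbf Y^t)$ and $\operatorname{rank}(\mathbf X^{t+1})\le\operatorname{rank}(\mathbf Y^t)$.

Tan et al. use a nonlinear Riemannian conjugate gradient method (NRCG) in step 3. We allow any solver.

A run is *exact* if $\mathbf H_1^t=\mathbf 0$ for all $t$. This asks only for first-order stationarity, so saddle points and spurious local minima are allowed. The condition is equivalent to $\mathbf X^{\mathsf T}\mathbf G=\mathbf 0$ and $\mathbf G\mathbf X^{\mathsf T}=\mathbf 0$. It therefore holds at any limit of inner iterates whose Riemannian gradients tend to zero, even if the rank drops in the limit.

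The effect of $\rho$ is governed by the quantities
$$D=\sum_{i=1}^r\frac{\sigma_i^2}{\sigma_i^2+\dots+\sigma_r^2},\qquad d_\rho=\frac r\rho+\Big(1-\frac1\rho\Big)D.\tag{2}$$
We have $1\le D\le d_\rho\le r$ and $D\le1+\ln(\|\widehat{\mathbf X}\|_F^2/\sigma_r^2)$. Equal singular values give $D=1+\frac12+\dots+\frac1r$, whereas $\sigma_{i+1}\le\sigma_i/2$ for all $i$ gives $D\ge3r/4$. By the results below, increasing $\rho$ reduces the worst-case iteration count proportionally until $\rho\approx r/D$, and gains only a constant factor after that.

Since $r$ and $D$ are unknown, Algorithm 1 offers a variant that chooses $\rho$ from the current residual. It takes a target value $f_\star\ge f(\widehat{\mathbf X})$, which can be $0$ for noiseless data. Line 5 uses the retraction-free steps of Schneider & Uschmajew (2015), and line 6 is in the spirit of the marking rule of Dörfler (1996).

**Algorithm 1** Pursuit with an Adaptive Rank Increment.

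1: Given $\mu$, $L$, $f_\star$ and $\varepsilon>0$, set $\mathbf X=\mathbf 0$.
2: **while** $g=f(\mathbf X)-f_\star>\varepsilon$ **do**
3: &emsp;Compute $\mathbf G$, $\mathbf H_1$ and $\mathbf Q$ at $\mathbf X$.
4: &emsp;**if** $\|\mathbf H_1\|_F^2>\mu g/2$ **then**
5: &emsp;&emsp;Let $\mathbf Z$ be whichever of $P_U\mathbf G$ and $\mathbf GP_V$ has the larger Frobenius norm.
6: &emsp;**else** let $\rho\ge1$ be largest with $\sum_{j\le\rho}\sigma_j(\mathbf Q)^2\le\mu g/4$, or $\rho=1$ if there is none. Let $\mathbf Z$ be a rank-$\rho$ truncated SVD of $\mathbf Q$.
7: &emsp;Replace $\mathbf X$ by $\mathbf X-\mathbf Z/L$.
8: **end while**

## 2. Main Theoretical Results

We begin with the descent property, which is due to Tan et al. (2014).

**Lemma 1.** *Every run of RP satisfies $\operatorname{rank}(\mathbf X^t)\le t\rho$ and*
$$f(\mathbf X^{t+1})\le f(\mathbf X^t)-\tfrac{\tau_t}{2}\|\mathbf H_2^t\|_F^2.\tag{3}$$
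*In an exact run, $\mathbf Y^t=\mathbf X^t-\tau_t\mathbf H_2^t$, and (1) holds whenever $0<\tau_t\le1/(1+\gamma_\rho)$.*

**Theorem 1.** *Suppose $\gamma_{r+\iota\rho}\le\gamma<1$ for an integer $\iota\ge1$. Fix $f_\star\ge f(\widehat{\mathbf X})=\frac12\|\mathbf e\|^2$ and $\vartheta\in[0,1)$, and put $g_t=(f(\mathbf X^t)-f_\star)_+$. Assume that for each $t<\iota$ with $g_t>0$,*
$$\tau_t\ge\zeta>0\qquad\text{and}\qquad\|\mathbf H_1^t\|_F^2\le2\vartheta^2\mu g_t.\tag{4}$$
*Let $\alpha=\zeta(1-\gamma)(1-\vartheta)^2$. Then:*

*(a) if $\iota\ge4d_\rho/\alpha$, then $f(\mathbf X^\iota)\le f_\star$;*

*(b) $g_t\le\exp(4r/\rho-\alpha t)\,g_0$ for $t\le\iota$;*

*(c) $g_{t+1}\le\big(1-\alpha\min\{1,\rho/r\}\big)_+\,g_t$ for $t<\iota$.*

An exact run satisfies the tolerance in (4) with $\vartheta=0$ and $f_\star=f(\widehat{\mathbf X})$, without knowing the noise level.

**Corollary 1.** *Let $\gamma<1$ and $\iota=\lceil4\kappa d_\rho\rceil$, and suppose $\gamma_{r+\iota\rho}\le\gamma$. Every exact run with $\tau_t\ge1/L$ satisfies*
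$$f(\mathbf X^\iota)\le\tfrac12\|\mathbf e\|^2,\qquad\|\mathbf X^\iota-\widehat{\mathbf X}\|_F\le\frac{2\sqrt{r+\iota\rho}}{1-\gamma}\,\|\mathcal A^*(\mathbf e)\|_2,$$
*where $\|\cdot\|_2$ is the spectral norm. In particular, if $\gamma_{13r}\le1/2$, $\mathbf e=\mathbf 0$, $\rho=1$ and $\tau_t\ge2/3$, then $\mathbf X^{12r}=\widehat{\mathbf X}$.*

For the lower bounds, call a run *coordinatewise* if all $\mathbf X^t$ and $\mathbf H_2^t$ are diagonal and
$$\operatorname{supp}\mathbf X^{t+1}\subseteq\operatorname{supp}\mathbf X^t\cup\operatorname{supp}\mathbf H_2^t .$$
On our instances, RP with NRCG is coordinatewise when ties in the SVD are broken along the coordinate axes. Let $T$ be the first $t$ with $\mathbf X^t=\widehat{\mathbf X}$.

**Theorem 2.** *Let $\sigma_1\ge\dots\ge\sigma_r>0$, $\rho\ge1$ and $\gamma\in(0,1)$ be arbitrary. Each of the following holds on some noiseless instance with these singular values and with $\gamma_k\le\gamma$ for all $k$.*

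*(a) Every exact coordinatewise run has $T\ge D/\big(1+\ln(1+9/\gamma^2)\big)$.*

*(b) Every exact coordinatewise run has $T\ge r/\big(8\rho(1-\gamma)\big)$.*

*(c) If $\gamma\ge15/16$, some exact run with $\tau_t=1/4$ has $T\ge d_\rho/\big(48(1-\gamma)\big)$.*

*Consequently, for $\gamma\in[1/2,1)$, the largest $T$ over such instances and over exact runs with $\tau_t\ge1/4$ satisfies*
$$\frac{d_\rho}{88(1-\gamma)}\le T_{\max}\le\Big\lceil\frac{16\,d_\rho}{1-\gamma}\Big\rceil.\tag{5}$$

Parts (a) and (b) show that, for each fixed $\gamma$, the order $d_\rho$ is optimal for RP with NRCG itself. The inner solver in (c) obeys step 3 but is not NRCG. We do not determine whether NRCG can improve the factor $1/(1-\gamma)$ in front of $D$.

Theorem 1 counts outer iterations. For Algorithm 1 we can count all gradient evaluations.

**Proposition 1.** *Let $K=\lceil32\kappa r\rceil$, and suppose $\gamma_{K+r}\le\gamma<1$ and $\varepsilon<f(\mathbf 0)-f_\star$. All iterates of Algorithm 1 have rank at most $K$, and it stops within $\lceil16\kappa\ln((f(\mathbf 0)-f_\star)/\varepsilon)\rceil$ passes.*

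The proofs of Theorem 1 and Proposition 1 use $f$ only through descent and the inequality (7) below. Both therefore hold for any $f$ that is $\mu$-strongly convex and $L$-smooth along directions of the stated ranks, with $\widehat{\mathbf X}$ any comparator of rank $r$ and $\mu$ in place of $1-\gamma$. We make no claim for matrix completion, where the RIP fails.

**Earlier work on RP.** Theorem 1 of Tan et al. (2014) assumes $\gamma=\gamma_{r+2\iota\rho}<1/2$ and sufficiently accurate inner solves. While $t<\iota$ and $f(\mathbf X^t)\ge\frac C2\|\mathbf e\|^2$ with $C>1$, it gives the contraction factor
$$1-\frac{\rho\zeta}{2r}\,\frac{(1-2\gamma)^2}{1-\gamma}\Big(\frac{\sqrt C-1}{\sqrt C+1}\Big)^2 .$$
The resulting rank bound and RIP order grow without limit as the accuracy increases. For exact runs with $\rho\le r$, part (c) already gives the smaller factor $1-\frac{\rho\zeta}r(1-\gamma)(1-\frac1C)$. Estimates of that type are known for rank-one greedy methods (Axiotis & Sviridenko, 2021). The main new statements are (a), which removes the accuracy from the bound, (b), whose rate is free of $r$, and the matching lower bound.

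**Earlier work on other low-rank methods.** The best rank bounds we know of for reaching $f(\widehat{\mathbf X})+\varepsilon$ are listed below, with $\ell=\ln((f(\mathbf 0)-f(\widehat{\mathbf X}))/\varepsilon)$.

| Method | Rank |
|---|---|
| Greedy (Axiotis & Sviridenko, 2021) | $O(\kappa r\ell)$ |
| Local search (Axiotis & Sviridenko, 2021) | $O(\kappa^2r)$ |
| Regularized local search (Axiotis & Sviridenko, 2022) | $O((\kappa+\ell)r)$ |
| Projected gradient, if $\nabla f(\widehat{\mathbf X})=\mathbf 0$ (Teng Zhang, 2024) | at least $r$ and above $(\kappa-1)^2r/4$ |
| Exact RP with $\rho=1$, even for $\varepsilon=0$ (Corollary 1) | $\lceil4\kappa r\rceil$ |

Axiotis & Sviridenko (2022) ask whether $\ell$ can be removed, and whether rank $O(\kappa r)$ can be reached efficiently. Corollary 1 answers the first question, and Proposition 1 answers the second when a target value is given.

The rank $(\kappa-1)^2r/4$ is the sharp threshold for excluding spurious local minima (McRae & Zhang, 2026). It is the better bound for small $\kappa$, but it exceeds $4\kappa r$ once $\kappa\ge18$. For large $\kappa$, RP thus finishes at ranks where the fixed-rank problem can still have spurious local minima.

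**Earlier work on sparse vectors.** Tong Zhang (2011) proved that orthogonal matching pursuit recovers $r$-sparse vectors in $O(r)$ steps under the RIP. With $\rho$ atoms per step, Xu (2012) obtained $\max\{r,8r/\rho\}$ steps, and $8((\sigma_1/\sigma_r)^2+2)r/\rho$ steps for $\rho\le\sqrt r$, under an RIP constant of $1/10$ and a spark condition. The quantity $D$ plays a role similar to the signal profile of Needell & Tropp (2009).

The proofs of Zhang and Xu count the correct coordinates in a growing support. RP has no such count, because its inner solver rotates the subspaces. We use a potential that depends only on the objective value.

## 3. Proof of Lemma 1

The rank bound follows from steps 2 and 3. Inequality (3) follows from (1), step 3 and $\langle\mathbf H_1^t,\mathbf H_2^t\rangle=0$. If $\mathbf H_1^t=\mathbf 0$, the truncation in step 2 removes nothing. Since $\langle\mathbf G^t,\mathbf H_2^t\rangle=\|\mathbf H_2^t\|_F^2$, we then have
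$$f(\mathbf Y^t)=f(\mathbf X^t)-\tau_t\|\mathbf H_2^t\|_F^2+\tfrac{\tau_t^2}{2}\|\mathcal A(\mathbf H_2^t)\|^2.\tag{6}$$
This gives (1) for $\tau_t\le1/(1+\gamma_\rho)$. □

## 4. Proof of Theorem 1

### 4.1. Key Lemmas

The first lemma replaces the set of undiscovered coordinates in sparse recovery by a subset of the singular values of $\widehat{\mathbf X}$. It assumes no alignment between $\mathbf X$ and $\widehat{\mathbf X}$. Merging the singular values of a point and a normal direction also appears in Teng Zhang (2024, Lemma 3.2), where it is combined with the Eckart–Young theorem.

**Lemma 2.** *Suppose $\mathbf X^{\mathsf T}\mathbf Z=\mathbf 0$ and $\mathbf Z\mathbf X^{\mathsf T}=\mathbf 0$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\mathbf Z$. There is a possibly empty set $S=\{i_1<\dots<i_k\}\subseteq\{1,\dots,r\}$ such that*
$$2\langle\mathbf Z,\mathbf X-\widehat{\mathbf X}\rangle-\|\mathbf X-\widehat{\mathbf X}\|_F^2\le\sum_{j=1}^k\big(2\lambda_j\sigma_{i_j}-\sigma_{i_j}^2\big).$$

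*Proof.* Since $\langle\mathbf Z,\mathbf X\rangle=0$, the left side equals
$$2\langle\mathbf X-\mathbf Z,\widehat{\mathbf X}\rangle-\|\mathbf X\|_F^2-\sum_i\sigma_i^2 .$$
Let $w_1\ge\dots\ge w_r$ be the leading singular values of $\mathbf X-\mathbf Z$. Von Neumann's trace inequality (Mirsky, 1975) states that $\langle\mathbf X-\mathbf Z,\widehat{\mathbf X}\rangle\le\sum_iw_i\sigma_i$.

The matrices $\mathbf X$ and $\mathbf Z$ have orthogonal column spaces and orthogonal row spaces. Hence the nonzero singular values of $\mathbf X-\mathbf Z$ are obtained by merging their two lists. Let $S$ be the set of positions $i\le r$ filled from $\mathbf Z$, so that $w_{i_j}=\lambda_j$. Then $\sum_{i\notin S}w_i^2\le\|\mathbf X\|_F^2$, and the left side is at most
$$\sum_{j=1}^k\big(2\lambda_j\sigma_{i_j}-\sigma_{i_j}^2\big)-\sum_{i\notin S}(w_i-\sigma_i)^2 .\qquad□$$

The second lemma is an instance of Maurey's sampling argument (Pisier, 1981).

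**Lemma 3.** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$, and let $\mathbf z\ne\mathbf 0$ be a finite vector with nonnegative entries. Then*
$$\Big(\sum_j\lambda_jz_j\Big)^2\le\Big(\sum_{j\le\rho}\lambda_j^2\Big)\Big(\frac1\rho\|\mathbf z\|_1^2+\Big(1-\frac1\rho\Big)\|\mathbf z\|^2\Big).$$

*Proof.* Draw $\rho$ coordinate unit vectors independently, the $j$th with probability $z_j/\|\mathbf z\|_1$. Let $\mathbf y$ be their sum times $\|\mathbf z\|_1/\rho$. Then $\mathbb E\mathbf y=\mathbf z$, and $\mathbb E\|\mathbf y\|^2$ equals the second factor on the right. As $\mathbf y$ has at most $\rho$ nonzero entries,
$$\Big(\sum_j\lambda_jy_j\Big)^2\le\|\mathbf y\|^2\sum_{j\le\rho}\lambda_j^2 .$$
Take expectations and apply Jensen's inequality. □

### 4.2. Notation

For nonempty $S\subseteq\{1,\dots,r\}$, put $a_S=\sum_{i\in S}\sigma_i$ and $s_S=\sum_{i\in S}\sigma_i^2$. For $u>0$, define
$$\Phi(u)=\max_S\frac{4a_S^2}{(u+s_S)^2},\qquad\Psi(u)=\max_S\frac{4s_S}{(u+s_S)^2},\qquad W_\rho=\frac1\rho\Phi+\Big(1-\frac1\rho\Big)\Psi .$$
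These functions are positive and decreasing, and $\Psi(u)\le1/u$.

Let $\omega_i=\sum_{j\ge i}\sigma_j^2$ and $p_i=\sigma_i^2/\omega_i$, so that $D=\sum_ip_i$. We have $p_r=1$ and $p_i\le\ln(\omega_i/\omega_{i+1})$ for $i<r$. Summing gives the logarithmic bound on $D$ stated after (2).

### 4.3. Proof of Theorem 1

The argument rests on three bounds. The first controls the normal gradient through $W_\rho$, and the other two show that $W_\rho$ is integrable. Their proofs are in Section 4.4.

**Lemma 4.** *Suppose $\gamma_{r+\operatorname{rank}(\mathbf X)}\le\gamma$, $g=f(\mathbf X)-f_\star>0$ and $\|\mathbf H_1\|_F^2\le2\vartheta^2\mu g$. Put*
$$u=\frac{2g}\mu,\qquad h_k^2=\frac{1}{(1-\vartheta)^2\mu^2}\sum_{j\le k}\sigma_j(\mathbf Q)^2 .$$
*Then $h_r^2\ge u$, and $h_\rho^2\,W_\rho(u)\ge1$ for every $\rho\ge1$.*

**Lemma 5.** $\int_0^\infty\Phi(u)\,du=4r$.

**Lemma 6.** $\int_0^\infty\Psi(u)\,du\le4D$.

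*Proof of Theorem 1.* Put $u_t=2g_t/\mu$. This sequence is nonincreasing. If $t<\iota$ and $u_{t+1}>0$, Lemma 1 gives
$$u_t-u_{t+1}\ge\frac\zeta\mu\|\mathbf H_2^t\|_F^2=\alpha h_\rho^2,$$
where $h_\rho$ is evaluated at $\mathbf X^t$. By Lemma 4,
$$h_\rho^2\ge\min\{1,\rho/r\}\,h_r^2\ge\min\{1,\rho/r\}\,u_t .$$
This proves (c), which is trivial when $u_{t+1}=0$.

Since $W_\rho$ is decreasing, the same descent bound and Lemma 4 also give
$$\int_{u_{t+1}}^{u_t}W_\rho(u)\,du\ge\alpha h_\rho^2\,W_\rho(u_t)\ge\alpha .$$
Summing, every $t\le\iota$ with $u_t>0$ satisfies
$$\alpha t\le\int_{u_t}^{u_0}W_\rho(u)\,du .$$
By Lemmas 5 and 6, the right side is strictly less than $4d_\rho$, which proves (a). By Lemma 5 and $\Psi(u)\le1/u$, it is also at most $4r/\rho+\ln(u_0/u_t)$, which proves (b). □

*Proof of Corollary 1.* Apply (a) with $\vartheta=0$, $f_\star=f(\widehat{\mathbf X})$ and $\alpha=1/\kappa$. For $\mathbf E=\mathbf X^\iota-\widehat{\mathbf X}$, the inequality $f(\mathbf X^\iota)\le f(\widehat{\mathbf X})$ yields
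$$\tfrac\mu2\|\mathbf E\|_F^2\le\tfrac12\|\mathcal A(\mathbf E)\|^2\le\langle\mathcal A^*(\mathbf e),\mathbf E\rangle\le\sqrt{r+\iota\rho}\,\|\mathcal A^*(\mathbf e)\|_2\|\mathbf E\|_F .$$
The last assertion is the case $\kappa=3$, $d_1=r$. □

### 4.4. Detailed Proofs of the Three Bounds

#### 4.4.1. Proof of Lemma 4

Let $\mathbf E=\mathbf X-\widehat{\mathbf X}$. Expanding $f$ at $\mathbf X$ and using the RIP,
$$g\le f(\mathbf X)-f(\widehat{\mathbf X})\le\langle\mathbf G,\mathbf E\rangle-\tfrac\mu2\|\mathbf E\|_F^2.\tag{7}$$
The tolerance on $\mathbf H_1$ implies
$$\langle\mathbf H_1,\mathbf E\rangle\le\vartheta\sqrt{2\mu g}\,\|\mathbf E\|_F\le\vartheta\big(g+\tfrac\mu2\|\mathbf E\|_F^2\big).$$
Hence $(1-\vartheta)(g+\frac\mu2\|\mathbf E\|_F^2)\le\langle\mathbf Q,\mathbf E\rangle$. With $\mathbf Z=\mathbf Q/((1-\vartheta)\mu)$, this reads $u\le2\langle\mathbf Z,\mathbf E\rangle-\|\mathbf E\|_F^2$. Lemma 2 now provides a set $S$ with
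$$u\le\sum_j\big(2\lambda_j\sigma_{i_j}-\sigma_{i_j}^2\big).\tag{8}$$
The set is nonempty because $u>0$. The $j$th term is at most $\lambda_j^2$, so $u\le h_r^2$. Moreover, (8) and Lemma 3 give
$$(u+s_S)^2\le4\Big(\sum_j\lambda_j\sigma_{i_j}\Big)^2\le4h_\rho^2\Big(\frac{a_S^2}\rho+\Big(1-\frac1\rho\Big)s_S\Big).$$
Dividing by $(u+s_S)^2$ shows that $1\le h_\rho^2W_\rho(u)$. □

#### 4.4.2. Proof of Lemma 5

For $v>0$, we have $\Phi(u)>v^2$ exactly when $u<2a_S/v-s_S$ for some $S$. As $u>0$, this is equivalent to $u<\sum_i(2\sigma_i/v-\sigma_i^2)_+$. Integrating over level sets,
$$\int_0^\infty\Phi(u)\,du=\int_0^\infty2v\sum_{i=1}^r\Big(\frac{2\sigma_i}v-\sigma_i^2\Big)_+dv=\sum_{i=1}^r\int_0^{2/\sigma_i}(4\sigma_i-2v\sigma_i^2)\,dv=4r.\qquad□$$

#### 4.4.3. Proof of Lemma 6

Let $\phi_s(u)=4s/(u+s)^2$. As a function of $s$, it increases for $s\le u$ and decreases for $s\ge u$. All $s_S$ lie in $[\omega_r,\omega_1]$, so $\Psi=\phi_{\omega_r}$ on $(0,\omega_r]$ and $\Psi=\phi_{\omega_1}$ on $[\omega_1,\infty)$. Each of these ranges contributes $2$ to the integral, for a total of $4p_r$.

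It remains to show that $[\omega_{i+1},\omega_i]$ contributes at most $4p_i$ for each $i<r$. Write $a=\omega_{i+1}$ and $c=\sigma_i^2$. The interval is then $[a,a+c]$, and $p_i=c/(a+c)$.

If $c\le a$, then $\Psi(u)\le1/u$ bounds the contribution by $\ln(1+c/a)\le c/a\le2p_i$.

Now let $c>a$, and put $x=\sqrt{a/c}<1$. A set $S$ either lies in $\{i+1,\dots,r\}$ or contains an index at most $i$. Thus $s_S\le a$ or $s_S\ge c$, and so $\Psi\le\max\{\phi_a,\phi_c\}$ on $[a,c]$. These two functions cross at $\sqrt{ac}$. Therefore
$$\int_a^{a+c}\Psi\le\int_a^{\sqrt{ac}}\phi_a+\int_{\sqrt{ac}}^c\phi_c+\int_c^{a+c}\frac{du}u=\frac{4(1-x)}{1+x}+\ln(1+x^2)\le4-3x .$$
On the other hand, $4p_i=4/(1+x^2)\ge4-2x$. □

## 5. Proof of Theorem 2

### 5.1. Key Lemma

**Lemma 7.** *Let $R\ge1$, and let $c\ge1$ be an integer. The set $\{1,\dots,r\}$ can be split into consecutive intervals $B_1,\dots,B_J$, listed in increasing order and with $s_j=\sum_{i\in B_j}\sigma_i^2$, such that:*

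*(i) $|B_1|<2c$, and $|B_j|\le c$ for $j\ge2$;*

*(ii) for every $j$, either $s_j\ge R\sum_{l>j}s_l$ or $|B_j|\ge c$;*

*(iii) $r\le cJ$ and $D\le(1+\ln(1+R))J$.*

*Proof.* Scan the indices from $r$ down to $1$, adding each to the current interval. Close the interval as soon as it has $c$ elements, or its sum of squares is at least $R$ times the total over the intervals already closed. The first interval closed is $\{r\}$. At the end, merge any unclosed remainder into the last interval closed. This gives (i) and (ii), and also $r\le1+(J-1)c+(c-1)=cJ$.

Consider an interval before the merge, or the remainder, with largest element $k-1<r$. If it is still open after $i$ is added, then $\omega_i<(1+R)\omega_k$, and so
$$\sum_{l=i}^{k-1}p_l\le\ln(\omega_i/\omega_k)<\ln(1+R).$$
There are at most $J$ such groups of non-closing indices. Each of the $J$ closing indices contributes at most $1$ to $D$. This proves (iii). □

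### 5.2. Notation

Each instance has a square diagonal $\widehat{\mathbf X}$. Its operator applies a matrix $\mathbf M$ to the diagonal and measures every off-diagonal entry directly:
$$\|\mathcal A(\mathbf Z)\|^2=\|\mathbf M\operatorname{diag}(\mathbf Z)\|^2+\sum_{i\ne j}Z_{ij}^2 .$$
If the eigenvalues of $\mathbf M^{\mathsf T}\mathbf M$ lie in $[1-\gamma,1+\gamma]$, then $\gamma_k\le\gamma$ for all $k$.

At a diagonal $\mathbf X$, the gradient is diagonal and $\mathbf H_1$ is its restriction to the support of $\mathbf X$. The projections and SVD retractions of NRCG thus keep the iterates within the support of the warm start. A diagonal $\mathbf H_2$ keeps the $\rho$ entries of $\mathbf Q$ of largest magnitude. Exact coordinatewise runs with $\tau_t=1/4$ exist, since the inner solver can minimize $f$ over the support of $\mathbf Y^t$.

We identify diagonal matrices with vectors and write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_r)$. Given intervals $B_j$, let $\mathbf z_j\in\mathbb R^r$ equal $\boldsymbol\sigma/\sqrt{s_j}$ on $B_j$ and zero elsewhere. These vectors are orthonormal, and $\boldsymbol\sigma=\sum_j\sqrt{s_j}\,\mathbf z_j$.

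### 5.3. Proof of Part (a)

We use a chain of the kind found in Nesterov's lower bounds (Nesterov, 2004). Apply Lemma 7 with $R=9/\gamma^2$ and $c=r+1$, so that $s_j/s_{j-1}\le\gamma^2/9$. Take $\widehat{\mathbf X}=\operatorname{diag}(\boldsymbol\sigma)$ and
$$\mathbf M=\mathbf I-\sum_{j=2}^J\sqrt{s_j/s_{j-1}}\;\mathbf z_j\mathbf z_{j-1}^{\mathsf T}.$$
Then $\|\mathbf M-\mathbf I\|_2\le\gamma/3$. Since $(1\pm\gamma/3)^2\in[1-\gamma,1+\gamma]$, the RIP holds.

We have $\mathbf M\boldsymbol\sigma=\sqrt{s_1}\,\mathbf z_1$, so the gradient at $\mathbf x$ is $\mathbf M^{\mathsf T}(\mathbf M\mathbf x-\sqrt{s_1}\,\mathbf z_1)$. If $\mathbf x$ is supported on the first $t$ intervals, this vector is supported on the first $t+1$. By induction, $\mathbf X^t$ is supported on the first $t$ intervals. Hence $T\ge J$, and Lemma 7(iii) gives the claim. □

### 5.4. Proof of Parts (b) and (c)

#### 5.4.1. The Operator

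Assume $\mu\le1/8$ and put $\beta=2\mu$. Besides $\mathbf x\in\mathbb R^r$, introduce extra coordinates $\mathbf y_j\in\mathbb R^N$ for each interval $B_j$. The ground truth is $\mathbf x=\boldsymbol\sigma$ with all $\mathbf y_j=\mathbf 0$. With $\mathbf v=N^{-1/2}(1,\dots,1)$, choose $\mathbf M$ so that
$$f=\frac\beta2\|\mathbf x-\boldsymbol\sigma\|^2+\frac12\sum_j\big\|\mathbf y_j+\sqrt\beta\,\langle\mathbf z_j,\mathbf x-\boldsymbol\sigma\rangle\,\mathbf v\big\|^2 .$$
The eigenvalues of $\mathbf M^{\mathsf T}\mathbf M$ are among $\beta$, $1$ and those of $\begin{pmatrix}2\beta&\sqrt\beta\\\sqrt\beta&1\end{pmatrix}$. This matrix has determinant $\beta$ and trace $1+2\beta$. All eigenvalues therefore lie in $[\beta/(1+2\beta),\,1+2\beta]\subseteq[\mu,2-\mu]$, and the RIP holds.

The objective is a sum of terms $f_j$, each depending only on the group $(\mathbf x_{B_j},\mathbf y_j)$. Suppose $\mathbf x_{B_j}=\mathbf 0$ and $\mathbf y_j$ has support $F$. The gradient vanishes on $F$ exactly when every entry of $\mathbf y_j$ on $F$ equals $\sqrt{\beta s_j/N}$. In that case,
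$$f_j=\frac{\beta s_j}2\Big(2-\frac{|F|}N\Big),\qquad\frac{\partial f}{\partial x_i}=-\beta\sigma_i\Big(2-\frac{|F|}N\Big),\qquad\frac{\partial f}{\partial y_{jk}}=-\sqrt{\frac{\beta s_j}N}\tag{9}$$
for $i\in B_j$ and $k\notin F$.

#### 5.4.2. Proof of Part (b)

If $\mu\ge1/8$, the claim holds for the identity operator, because $T\ge r/\rho$.

Otherwise, use the singletons $B_i=\{i\}$ and $N=\lceil1/(4\beta)\rceil-1\ge1$. Then $2\beta<\sqrt{\beta/N}$. Say that a coordinate is *selected* at time $t$ if it lies in the support of $\mathbf H_2^t$. Each $x_i$ must be selected before time $T$.

When $x_i$ is first selected it is still zero, so (9) applies. Every zero coordinate of $\mathbf y_i$ then has a gradient of strictly larger magnitude than that of $x_i$, and is selected too. Every nonzero coordinate of $\mathbf y_i$ was selected earlier. All $r(N+1)$ coordinates are thus selected before time $T$, and
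$$\rho T\ge r(N+1)\ge\frac r{4\beta}=\frac r{8\mu}.\qquad□$$

#### 5.4.3. Proof of Part (c)

Here $\beta\le1/8$. Put $q=\lfloor1/(8\beta)\rfloor\ge1$ and $N=q\rho$. Apply Lemma 7 with $R=1$ and $c=\rho$, which gives $d_\rho\le r/\rho+D\le3J$. By (i) and the ordering of the $\sigma_i$, either alternative in (ii) implies two facts:

- $s_l\le s_j$ for all $l>j$;
- any $\rho$ or fewer of the $\sigma_i^2$ with $i\in B_j\cup\dots\cup B_J$ sum to at most $2s_j$.

For $1\le j\le J$ and $0\le k\le q$, define $\mathbf X_{j,k}$ as follows. The groups before $j$ equal the ground truth, the first $k\rho$ entries of $\mathbf y_j$ equal $\sqrt{\beta s_j/N}$, and all other coordinates are zero. Each of these points has $\mathbf H_1=\mathbf 0$. We claim that listing them lexicographically, followed by $\widehat{\mathbf X}$, gives a run with $\tau_t=1/4$. Condition (1) holds by Lemma 1, so only step 3 needs checking.

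*Objective.* At $\mathbf X_{j,k}$, equation (9) and the two facts give
$$\|\mathbf H_2\|_F^2\le4\beta^2\cdot2s_j+\rho\,\frac{\beta s_j}N\le\frac{2\beta s_j}q .$$
By (6), the warm start lowers $f$ by at most $\beta s_j/(2q)$. By (9), the next point in the list lowers $f$ by exactly $\beta s_j/(2q)$ if $k<q$, and by $\beta s_j/2$ if $k=q$. Its objective is therefore no larger than that of the warm start.

*Rank.* The warm start raises the rank by $\operatorname{rank}(\mathbf H_2)$. If $k<q$, this equals $\rho$, which is also the increase at the next point. If $k=q$, the next point changes the rank by $|B_j|-N$. Since $|B_j|<2\rho$ and $N\ge\rho$,
$$|B_j|-N\le\min\{\rho,|B_j|\}\le\operatorname{rank}(\mathbf H_2).$$

The list is thus an exact run, and
$$T=J(q+1)\ge\frac J{16\mu}\ge\frac{d_\rho}{48\mu}.\qquad□$$

### 5.5. Proof of (5)

The upper bound is Theorem 1(a) with $\alpha=\mu/4$ and $f_\star=0$. For $\gamma\ge15/16$, the lower bound follows from (c).

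For $1/2\le\gamma<15/16$, we have $1+\ln(1+9/\gamma^2)<5$ and $\mu>1/16$. Part (a) then gives $D\le80\mu T_{\max}$, and part (b) gives $r/\rho\le8\mu T_{\max}$. Adding these yields $d_\rho\le88\mu T_{\max}$. □

## 6. Proof of Proposition 1

We argue by induction, assuming that all iterates so far have rank at most $K$. Write $u=2g/\mu$. In both branches $\langle\mathbf G,\mathbf Z\rangle=\|\mathbf Z\|_F^2$. Hence line 7 lowers $u$ by at least $\|\mathbf Z\|_F^2/(\mu L)$, provided that $\operatorname{rank}(\mathbf Z)\le K$.

In line 5, $\operatorname{rank}(\mathbf Z)\le K$ and the rank of $\mathbf X$ does not increase. Also $\|\mathbf Z\|_F^2\ge\frac12\|\mathbf H_1\|_F^2>\mu g/4$. So $u$ falls by at least $u/(8\kappa)$.

In line 6, Lemma 4 applies with $\vartheta=1/2$. In its notation, $\|\mathbf Z\|_F^2=\mu^2h_\rho^2/4$ and the test defining $\rho$ is $h_\rho^2\le u/2$. Since $h_r^2\ge u$, the integer $\rho$ is well defined and at most $r$. We also have $2h_\rho^2\ge h_{\rho+1}^2>u/2$. So $u$ falls by at least
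$$\Delta=\frac{h_\rho^2}{4\kappa}>\frac u{16\kappa}.$$

Next we show that $\rho\le2h_\rho^2\Phi(u)$. For $\rho=1$ this follows from Lemma 4, because $W_1=\Phi$. For $\rho>1$ we have $h_\rho^2\le u/2$, so Lemma 4 and $\Psi(u)\le1/u$ give $1\le h_\rho^2\Phi(u)/\rho+1/2$. Consequently, if $\Delta<u$,
$$\rho\le8\kappa\int_{u-\Delta}^u\Phi(v)\,dv .$$
These intervals do not overlap for different passes. By Lemma 5, the corresponding increments sum to less than $32\kappa r$. If instead $\Delta\ge u$, then $h_\rho^2>u/2$, so $\rho=1$ and the pass is the last one.

The next iterate therefore has rank less than $32\kappa r+1$, hence at most $K$, which closes the induction. Every pass multiplies $g$ by at most $1-1/(16\kappa)$, and the bound on the number of passes follows. □
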